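# Selecting Superstates for Near-Optimal Bounds on Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space abstraction turns the qualitative relationships in a Bayesian network into bounds that can only tighten as superstates are split. We ask how close a rule for choosing the splits can come to the best abstraction of the network at hand. For $n$ abstractable nodes with at most $m$ states each, we give a deterministic rule that, for every $K$, comes within a factor $1+\delta$ of the best $K$-split abstraction after $O(nK\log m/\delta)$ splits. A lower bound for randomized rules matches this in all four parameters when $m$ is large. If superstates may also be merged, $O(nK/\delta)$ of them suffice, and the factor $n$ is optimal unless P = NP. The guarantees extend to comparison with any sound procedure that uses only signs and table rows, and to the elimination of decisions under supermodular utility.

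## 1 Introduction

Since even approximate inference in Bayesian networks is NP-hard (Dagum & Luby 1993), many algorithms return an interval that contains the answer and narrow it as time permits. Some enumerate a growing set of cutset instances (Horvitz, Suermondt, & Cooper 1989). Others evaluate a growing part of the graph (Draper & Hanks 1994).

Liu and Wellman (1998) obtain intervals by aggregating adjacent states into *superstates*. Guided by the signs of qualitative relationships, their *dominance policy* builds two small networks that bracket the distribution of interest. Their iterative state-space abstraction (ISSA) algorithm then splits superstates until time runs out.

An attraction of this method is that its bounds improve monotonically on every instance. Monotonicity, however, holds for good and bad splits alike. One or two well-placed splits may all but settle a query on which natural heuristics spend as many splits as there are states. Good splits are hard to recognize because they interact: a split may be worthless until several other nodes have also been split in the right places.

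In this paper, we determine the cost of not knowing the right splits. Let $\mathrm{OPT}(K)$ be the least width of the bounds over all abstractions with $K$ splits. Our rule consults only the abstract networks it has built, and its width $w_N$ after $N$ splits satisfies

$$w_N\le \frac{N}{N-2nK\lceil\log_2 m\rceil}\,\mathrm{OPT}(K)$$

for every $K$ that makes the denominator positive. The inequality holds for every graph and has no additive term. We show that the overhead $n\log m$ is necessary. To our knowledge, comparable guarantees were previously available only when the error is a sum of separate contributions from the cells of a partition.

Section 2 fixes definitions. Section 3 shows how to find a short list of superstates on which a better abstraction must differ from the current one. Section 4 gives the selection rules and the lower bounds. Section 5 treats decisions, and Section 6 discusses earlier work.

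## 2 Background

### 2.1 Qualitative relationships

The states of each node $V$ are $1,2,\dots,m_V$, with false < true for boolean nodes. We write $F_V(y|x)$ for the cumulative distribution function (CDF) of $V$ given values $x$ of its parents. An arc $P\to V$ is *positive* if $F_V(y|x)$ is nonincreasing in $x_P$ for all $y$ and all values of the other parents (Wellman 1990).

We fix $n$ *abstractable* nodes, each with between 2 and $m$ states, and put $L=\lceil\log_2 m\rceil$. A node is *downstream* if it is a proper descendant of an abstractable node. The node of interest $Z$ is not abstractable. The evidence $e$ has positive probability. As in Liu and Wellman's theorems, no evidence node is abstractable or downstream.

**Definition 1** *A network is* signed *if every arc leaving a downstream node is positive. It is* fully signed *if every arc leaving an abstractable node is positive as well.*

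All other arcs may be ambiguous. Negative arcs are accommodated whenever sign propagation gives each downstream ancestor of $Z$ a decisive influence on $Z$. We delete the downstream nodes that do not lead to $Z$, and reverse the state order of those with negative influence.

### 2.2 Abstractions and their bounds

A *cut* $(A,c)$, with $1\le c<m_A$, separates states $c$ and $c+1$ of an abstractable node $A$. An *abstraction* is a set $C$ of cuts, and a *split* adds one cut. The cuts divide the states of each abstractable node into intervals, its *superstates*. Each state of any other node counts as a superstate by itself. A superstate is *compound* if it has at least two states.

The dominance policy defines two abstract Bayesian networks (ABNs) on the superstates. Given superstates of the parents of $V$, the cumulative probability up to the superstate of $V$ ending at $y$ is

$$\min_x F_V(y|x)\quad\text{in the strengthened ABN},\qquad \max_x F_V(y|x)\quad\text{in the weakened ABN},$$

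where $x$ ranges over the product of the parents' superstates.

**Definition 2** *Fix a nondecreasing function $g$ on the states of $Z$. In a signed network, the* width *$w(C)$ is the value of $\mathbb E[g(Z)|e]$ in the strengthened ABN minus its value in the weakened ABN. We put $\mathrm{OPT}(K)=\min_{|C|\le K}w(C)$.*

If $g$ is the indicator of $Z>z$, the width is the gap between the two bounds on $F(z|e)$. If $g(z)=z$, it is the area between the bounding CDFs.

## 3 Locating the superstates that matter

Two examples show why the obvious rules fail. Square brackets denote indicators.

**Example 1** *Let $A$ be a uniform root with $m=2^L$ states, and let $Z=[A>1]$. One cut gives width zero. Halving the most probable superstate (Wellman & Liu 1994) splits $\{1,2\}$ only after all larger superstates, so it needs at least $m/2$ splits to reach width zero.*

**Example 2** *Let $A_1,A_2$ be binary roots that are surely in state 1, and let $A_3$ be a uniform root with $m$ states. Let $Z$ be true with probability $(1-\eta)[\max(A_1,A_2)=2]+\eta A_3/m$, where $\eta>0$ is small. Splitting both $A_1$ and $A_2$ gives width below $\eta$. Splitting just one of them changes nothing, whereas every split of $A_3$ helps. The rule that maximizes immediate improvement therefore has width at least $1-\eta$ after $m-1$ splits.*

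To detect the role of $A_1$ and $A_2$, we run the two ABNs on the same random numbers and see which superstates they visit when their outputs differ.

Let $\omega=(\omega_V)$ consist of independent uniform variables on $(0,1]$, and put

$$q_V(x)=\min\{y: F_V(y|x)\ge\omega_V\}.$$

Applying the maps $q_V$ in ancestral order gives a sample $(X_V)$ of the original network. For an abstraction $C$, we define intervals of states in the same order:

- $J_V^C$ is the smallest interval containing $q_V(x)$ for all $x$ in the product of the parents' intervals $I_P^C$.
- $I_V^C$ is the union of the superstates that meet $J_V^C$.

The lowest and highest superstates in $I_V^C$ are its *ends*. We put

$$\ell_C=g(\max I_Z^C)-g(\min I_Z^C)\ge 0 .$$

**Lemma 1** *In a signed network, the upper ends are jointly distributed as the strengthened ABN, and the lower ends as the weakened ABN. Hence $w(C)=\mathbb E[\ell_C|e]$.*

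Proof. If a node is not downstream, its interval is a single superstate, by induction. If a parent $P$ of $V$ is downstream, then $q_V$ is nondecreasing in $x_P$. So $\max J_V^C$ is the maximum of $q_V(x)$ over the product of the parents' upper ends. This maximum is the least $y$ with $\min_xF_V(y|x)\ge\omega_V$. Since $\omega_V$ is independent of the intervals of earlier nodes, the upper end of $I_V^C$ has the conditional distribution specified by the strengthened ABN. Lower ends are symmetric. At an evidence node both ends equal $\{X_V\}$, so conditioning on $e$ means the same in all three networks. ∎

For a network that is not signed, we take $\mathbb E[\ell_C|e]$ as the definition of $w(C)$. The guarantees in Theorems 1, 3 and 6 hold in this generality.

Now consider a second abstraction $C^*$. A superstate of $C$ is *contested* if some cut of $C^*$ lies inside it, that is, separates two of its states.

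**Lemma 2** *Fix $\omega$. If no end of any $I_V^C$ is contested, then $I_V^C\subseteq I_V^{C^*}$ for all $V$.*

Proof. We use induction in ancestral order. Inclusion at the parents gives $J_V^C\subseteq J_V^{C^*}$. Each end of $I_V^C$ meets $J_V^C$ and, being uncontested, lies within a single superstate of $C^*$. That superstate meets $J_V^{C^*}$, so it is part of $I_V^{C^*}$. The interval $I_V^{C^*}$ thus contains both ends of $I_V^C$, and hence all of it. ∎

If $C\supseteq C^*$, nothing is contested, so adding cuts can only shrink the intervals and the width. With all cuts present, $I_V=\{X_V\}$. It follows that $X_V\in I_V^C$ for every $C$, which shows that the bounds are valid.

**Definition 3** *When $w(C)>0$, the* blame *of a compound superstate $\sigma$ of a node $A$ is*

$$\beta(\sigma)=\mathbb E\big[\ell_C\cdot[\sigma\text{ is an end of }I_A^C]\;\big|\;e\big]\,/\,w(C).$$

**Corollary 1** *Blames lie in $[0,1]$. For every abstraction $C^*$,*

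$$\sum_\sigma\beta(\sigma)\le 2n,\qquad\sum_{\sigma\text{ contested}}\beta(\sigma)\ge 1-\frac{w(C^*)}{w(C)}. \tag{1}$$

Proof. The range follows from the definition. Each of the $n$ abstractable nodes has at most two ends, which gives the first inequality. By Lemma 2,

$$\ell_C\le\ell_{C^*}+\ell_C\sum_{\sigma\text{ contested}}[\sigma\text{ is an end}].$$

Taking expectations given $e$ yields the second. ∎

The blames do not depend on $C^*$. They nevertheless put substantial weight on the cuts of every abstraction that is substantially better than $C$.

Computing blames does not require evaluating the original network. Since $I_V^C$ is a function of $\omega_V$ and the parents' intervals, the intervals form a Bayesian network on the original graph. Its tables are determined by

$$\Pr\big(I_V^C\subseteq\{y,\dots,y'\}\mid\text{parents' intervals}\big)=\max\Big(0,\ \min_xF_V(y'|x)-\max_xF_V(y-1|x)\Big),$$

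where $\{y,\dots,y'\}$ is a union of superstates and $x$ ranges over the product of those intervals. In a signed network, the two terms are entries of the two ABNs. A node with $k$ superstates has $k(k+1)/2$ intervals. One junction-tree propagation, with $\ell_C$ entered as a likelihood on $Z$, gives all blames. Its clique tables are at most the squares of those of an ABN in size.

## 4 Selecting superstates

### 4.1 The charging rule

The *charging rule* keeps a charge on each compound superstate. It starts from $C_0=\emptyset$ with all charges zero. Step $i=0,1,\dots$ is as follows.

1. If $w(C_i)=0$, stop, and let all later abstractions equal $C_i$. Otherwise compute the blames $\beta_i$.
2. Add $\tau_i\beta_i(\sigma)$ to the charge of each $\sigma$, where $\tau_i\ge0$ is the least value for which some charge then equals 1.
3. Split one superstate of charge 1 as evenly as possible, obtaining $C_{i+1}$. Its parts start with charge zero.

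The number $\tau_i$ exists because (1), with $C^*$ the set of all cuts, shows that the blames sum to at least 1. No charge ever exceeds 1.

**Theorem 1** *For every network, every $K$, and every $N>2nKL$,*

$$w(C_N)\le\frac{N}{N-2nKL}\,\mathrm{OPT}(K).$$

Proof. Let $C^*$ attain $\mathrm{OPT}(K)$. We may assume $w(C_N)>w(C^*)$. Put $T=\sum_{i<N}\tau_i$. Each of the $N$ superstates that were split received one unit of charge, so the first inequality of (1) gives $N\le2nT$.

The superstates that have a given cut inside them form a nested sequence, each obtained by halving the previous one. There are at most $L$ of them. Hence at most $KL$ contested superstates ever exist, and together they receive charge at most $KL$. By the second inequality of (1), and since widths never increase,

$$KL\ \ge\ \sum_{i<N}\tau_i\Big(1-\frac{w(C^*)}{w(C_i)}\Big)\ \ge\ \frac N{2n}\Big(1-\frac{w(C^*)}{w(C_N)}\Big).$$

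Rearranging proves the theorem. ∎

In particular, for $K\ge1$ the width is at most $(1+\delta)\mathrm{OPT}(K)$ once $N\ge2(1+1/\delta)nKL$. The rule knows neither $K$ nor $\delta$. It only halves superstates, while the competing abstraction may cut anywhere.

### 4.2 A matching lower bound

A *selection rule* starts from the empty abstraction and adds cuts one at a time, at any positions. It knows the graph, the state spaces, $g$, and the tables of both ABNs for every abstraction it has built. It may use randomness and unlimited computation. On signed networks, the charging rule is a selection rule.

Our lower bounds use *test networks*. For $i=1,\dots,n$, there is a uniform root $W_i$, an abstractable node $A_i$, and a boolean node $Y_i$, with

$$A_i=a_i(W_i),\qquad Y_i=[A_i>t_i(W_i)].$$

The functions $a_i,t_i$ satisfy $a_i\le t_i<m_{A_i}$. The node $Z$ is the conjunction of the $Y_i$, computed by a chain of two-input gates, and $g$ is the indicator of true. There is no evidence.

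Test networks are fully signed and have treewidth two. They also meet Liu and Wellman's structural conditions: the only child of $A_i$ separates it from $Z$, and no two abstractable nodes share a child.

We say that a cut $(A_i,c)$ *covers* a value $\xi$ of $W_i$ if $a_i(\xi)\le c\le t_i(\xi)$. Since $Z$ is surely false, the lower end of $I_Z$ is false. The upper end of $I_{Y_i}$ is false exactly when $W_i$ is covered. Thus

$$w(C)=\Pr(\text{no }W_i\text{ is covered by a cut of }C\text{ at }A_i). \tag{2}$$

**Theorem 2** *Let $n,K,b$ be positive integers, let $m\ge\max\{2^{30},(2nKb)^5\}$, and put $\lambda=\lfloor\frac15\log_2m\rfloor$. For every selection rule and every $N\le nKb\lambda/128$, there is a test network with at most $m$ states per node on which*

$$\mathbb E\,w(C_N)\ \ge\ 1-\frac2{5b}\qquad\text{and}\qquad \mathrm{OPT}(K)\ \le\ 1-\frac3{5b}.$$

*In particular, $\mathbb E\,w(C_N)>(1+\frac1{5b})\,\mathrm{OPT}(K)$.*

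Proof. We choose the network at random. The hypotheses give $\lambda\ge6$ and $2^\lambda\ge nKb$. Put $B=Kb$, $H=4^\lambda$, and $R=nb\lambda$.

The values of $W_i$ are the pairs $(j,r)$ with $1\le j\le B$ and $1\le r\le R$. The states of $A_i$ are the triples $(j,h,r)$ with $1\le h\le H$, in lexicographic order, together with a least and a greatest dummy state. Their number is $BHR+2\le16^\lambda\lambda+2\le32^\lambda\le m$.

Call each $(i,j)$ a *site*, and give it an independent uniform *key* $h_{ij}\in\{1,\dots,H\}$. Divide the indices $j$ into $K$ groups of size $b$, so that each group has $nb$ sites. Independently in each group, declare one uniformly chosen site *special*. Set

$$a_i(j,r)=(j,h_{ij},r),\qquad t_i(j,r)=\begin{cases}(j,h_{ij},R)&\text{if $(i,j)$ is special},\\(j,h_{ij},r)&\text{otherwise.}\end{cases}$$

Let $f_i$ be the fraction of values of $W_i$ covered by $C$. By (2), $w(C)=\prod_i(1-f_i)$, so

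$$1-\sum_if_i\ \le\ w(C)\ \le\ \exp\Big(-\sum_if_i\Big). \tag{3}$$

*The best abstraction.* For each special site, cut $A_i$ after $(j,h_{ij},R)$. These $K$ cuts give $\sum_if_i=K/B=1/b$. Hence $\mathrm{OPT}(K)\le e^{-1/b}\le1-3/(5b)$.

*What a rule learns.* The ABN tables are determined by comparisons of the endpoints of superstates with the values of $a_i$ and $t_i$. Comparisons involving a dummy state are known in advance. For an endpoint $(j,h,r)$ at $A_i$, all comparisons are determined by one *probe* of site $(i,j)$. The probe reports whether $h$ is less than, greater than, or equal to $h_{ij}$. In the last case the site is *hit*, and the probe also reports whether it is special. Each cut creates at most two endpoints, so we can simulate the rule with at most $2N$ probes.

*Few sites are hit.* Fix a site, and condition on the rule's coins and on every random choice except the site's key. Until the site is hit, each of its probes has two possible outcomes. Thus fewer than $2^\lambda$ keys lead to a hit within its first $\lambda$ probes, and such a hit has probability at most $2^{-\lambda}$. At most $2N/\lambda$ sites receive more than $\lambda$ probes. The expected number of sites hit is therefore at most

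$$nKb\,2^{-\lambda}+2N/\lambda\ \le\ nKb/32. \tag{4}$$

*Few special sites are hit.* Fix a group, and condition on everything except the choice of its special site. Consider the run in which this group has no special site, and list the group's sites in the order in which they are hit. The actual run agrees with that run until the special site is hit. So with probability at most $1/8$ the special site is among the first $\lfloor nb/8\rfloor$ sites hit in its group. If it is hit later, more than $nb/8$ sites of the group are hit. By (4), the expected number of groups with so many hits is at most $K/4$. The expected number of special sites hit is thus at most $3K/8$.

*Little is covered.* A cut covers a value only if it hits a site. A cut that hits a nonspecial site covers one value. All the cuts that hit a given special site together cover at most $R$ values. Since $N\le KR/128$,

$$\mathbb E\sum_if_i\ \le\ \frac{3KR/8+N}{BR}\ \le\ \frac{49}{128\,b}\ <\ \frac2{5b}.$$

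By (3), the expected width over the random network and the coins is at least $1-2/(5b)$. Some fixed network attains this bound. ∎

With $\delta=1/(5b)$, Theorems 1 and 2 show that the worst-case number of splits needed to reach $(1+\delta)\mathrm{OPT}(K)$ is

$$\Theta(nK\log m/\delta)$$

whenever $m$ exceeds a fixed polynomial in $n$, $K$ and $1/\delta$.

Accepting a large factor in the width does not remove the overhead. Take $b=1$ and replace all the $W_i$ by one shared root. The special cuts then cover all its values, so $\mathrm{OPT}(K)=0$. The left inequality of (3) still holds by the union bound, and the same proof gives expected width at least $3/5$.

### 4.3 Merging superstates

The cost of evaluating an ABN depends on the cuts it retains, rather than on all the cuts that were tried. If we allow superstates to be merged again, the number retained can be made independent of $m$.

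The *reweighting rule* has a budget $s$ and keeps a weight $\rho(c)$ on every possible cut $c$, initially 1. Let $S$ be the current total weight. One round is as follows.

1. At each abstractable node, scan the cuts in order while summing their weights. Whenever the sum reaches $S/s$, select the current cut and reset the sum. Let $C$ be the set of selected cuts.
2. If $w(C)=0$, stop. Otherwise, for each compound superstate $\sigma$, multiply the weights of the cuts inside $\sigma$ by $1+\beta(\sigma)$.

**Theorem 3** *Every abstraction built by the reweighting rule has at most $s$ cuts. If $w_{\min}$ is the least width seen in the first $T$ rounds, then for every $K$,*

$$\Big(1-\frac{3nK}{s}-\frac{K\log_2(nm)}{T}\Big)\,w_{\min}\ \le\ \mathrm{OPT}(K).$$

Proof. Each selected cut uses up weight at least $S/s$, so at most $s$ are selected. The cuts inside any superstate weigh less than $S/s$ in total. By (1), a round therefore multiplies $S$ by at most $1+2n/s$.

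We may assume $w_{\min}>0$. Initially $S\le nm$, and $2\log_2e<3$, so after $T$ rounds

$$\log_2S\le\log_2(nm)+3nT/s.$$

Let $C^*$ attain $\mathrm{OPT}(K)$, and put $\Phi=\sum_{c\in C^*}\log_2\rho(c)$, which is initially zero. Distinct contested superstates contain distinct cuts of $C^*$, and $\log_2(1+\beta)\ge\beta$ on $[0,1]$. By (1), each round increases $\Phi$ by at least $1-w(C^*)/w_{\min}$. Since $\Phi\le K\log_2S$,

$$T\Big(1-\frac{w(C^*)}{w_{\min}}\Big)\le K\log_2(nm)+\frac{3nKT}{s}.$$

Dividing by $T$ and rearranging gives the claim. ∎

For $0<\delta\le1$, a budget $s\ge12nK/\delta$ and $T\ge4K\log_2(nm)/\delta$ rounds give width at most $(1+\delta)\mathrm{OPT}(K)$. Reporting the best bounds seen so far preserves monotonic improvement.

The weights are constant on $O(n+sT)$ runs of consecutive cuts, so they need not be stored individually. In a fully signed network, each cumulative probability in an ABN is a single value of an original CDF. For bounded treewidth, the number of operations is then polynomial in $s$, $T$, $\log m$, the number of nodes, and the sizes of the nodes that are not abstractable.

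The remaining factor $n$ cannot be removed even by an algorithm that reads all the original tables. We use a result of Guruswami, Sachdeva, and Saket (2015). For fixed $n\ge5$ and $\varepsilon>0$, it is NP-hard to approximate minimum vertex cover in $n$-uniform $n$-partite hypergraphs, with the partition given, within a factor $n/2-1+1/(2n)-\varepsilon$.

**Theorem 4** *Fix $n\ge5$. Suppose a polynomial-time algorithm, given a fully signed network of treewidth at most three with $n$ abstractable nodes and a number $K$ with $\mathrm{OPT}(K)=0$, always finds an abstraction of width zero with at most $(n/2-1)K$ cuts. Then P = NP.*

Proof. Given such a hypergraph, build a test network with one shared root $W$, uniform over the edges. Deleting $W$ leaves treewidth at most two, so the network has treewidth at most three. The states of $A_i$ are the vertices of part $i$, in any order, followed by a dummy state. For an edge $\xi$, let $a_i(\xi)=t_i(\xi)$ be its vertex in part $i$.

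Cuts correspond bijectively to vertices, and a cut covers exactly the edges that contain its vertex. By (2), the abstractions of width zero are the vertex covers. We run the algorithm within its time bound for each $K$ up to the number of vertices, and keep the smallest cover returned. This approximates minimum vertex cover within $n/2-1$. ∎

On the same inputs, Theorem 3 finds an abstraction of width zero with at most $4nK$ cuts in polynomial time.

### 4.4 Other ways of using the signs

So far the competitor has been another abstraction. We now allow it to exploit the signs in any way. Fix the graph, the state spaces and the query, and let $\Delta$ be the largest number of parents of a node. A *row* is one conditional distribution $F_V(\cdot|x)$. A procedure is *sound* if it accesses the tables only by reading rows and, on every fully signed network, always returns an interval containing $\mathbb E[g(Z)|e]$.

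**Theorem 5** *Suppose a sound procedure reads $Q$ rows of a fully signed network. Then some abstraction with at most $2\Delta Q$ cuts has both its bounds inside the returned interval.*

Proof. For each row $F_V(\cdot|x)$ read, cut on both sides of every state of an abstractable parent that occurs in $x$. This defines $C$. Let $\mathrm{top}$ map each state to the largest state of its superstate. Define a network on the original states by

$$F_V^+(\cdot|x)=F_V(\cdot|\mathrm{top}(x)).$$

Since $\mathrm{top}$ is nondecreasing, this network is fully signed. The rows that were read are unchanged, as are the tables of the evidence nodes and their ancestors. With the same coins, the procedure returns the same interval on the new network.

Let $(X_V^+)$ be the sample of the new network generated by $\omega$. Suppose $\mathrm{top}(X_P^+)=\max I_P^C$ for all parents $P$ of $V$. Every parent either has a positive arc to $V$ or has a one-state interval. Hence $X_V^+=\max J_V^C$, and so $\mathrm{top}(X_V^+)=\max I_V^C$. By induction, $X_Z^+=\max I_Z^C$.

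The upper bound given by $C$ is thus the exact answer for the new network, and soundness puts it in the interval. Using the smallest state of each superstate gives the same conclusion for the lower bound. ∎

**Corollary 2** *If some sound procedure achieves width $\varepsilon$ on a fully signed network by reading $Q\ge1$ rows, then the charging rule achieves width $(1+\delta)\varepsilon$ on it once $N\ge4(1+1/\delta)n\Delta QL$.*

This follows from Theorems 1 and 5. It holds even when the competing procedure was designed for that one network.

## 5 Potential Applications

Liu and Wellman use their bounds to discard decisions when the utility is supermodular. We show that a single run of the charging rule does so nearly as well as any small abstraction, for all alternatives at once.

Let the decisions be $1,\dots,D$. Supermodularity of the utility $u$ means that

$$\varphi_{d',d}(z)=u(d',z)-u(d,z)$$

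is nondecreasing in $z$ whenever $d'>d$. The *margin* certified by $C$ is

$$\mu_C(d',d)=\mathbb E\Big[\min_{z\in I_Z^C}\varphi_{d',d}(z)\;\Big|\;e\Big].$$

In a signed network, this is the expectation of $\varphi_{d',d}$ in the weakened ABN if $d'>d$, and in the strengthened ABN if $d'<d$. A positive margin proves that $d$ is not optimal.

**Theorem 6** *Run the charging rule with $g=\varphi_{D,1}$. Let $K\ge1$, $0<\delta\le1$, and $M=\lceil4nKL/\delta\rceil$. For every abstraction $C^*$ with at most $K$ cuts and all $d,d'$,*

$$\mu_{C_{4M}}(d',d)\ \ge\ \mu_{C^*}(d',d)-\delta\,\mathrm{OPT}(K).$$

Proof. Write $\varphi=\varphi_{d',d}$. If $d'>d$, both $\varphi$ and $g-\varphi$ are nondecreasing. So $\varphi$ varies by at most $\ell_C$ on $I_Z^C$, and by symmetry the same holds if $d'<d$. All the intervals at $Z$ contain $X_Z$. Hence, for every $C$,

$$\min_{I_Z^{C^*}}\varphi\ \le\ \varphi(X_Z)\ \le\ \min_{I_Z^{C}}\varphi+\ell_C. \tag{5}$$

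This proves the theorem if the rule has reached width zero. Otherwise, consider the steps $i$ with $M\le i<4M$. They split $3M$ superstates. At their start, the existing superstates hold total charge at most $n+M\le2M$. These steps therefore add charge at least $M$, and their $\tau_i$ sum to at least $M/(2n)$.

Contested superstates receive charge at most $KL$ altogether. So at one of these steps, say $i$, their total blame is at most $2nKL/M\le\delta/2$. Theorem 1 gives $w(C_i)\le2\,\mathrm{OPT}(K)$.

When no end of an interval of $C_i$ is contested, Lemma 2 gives $\min_{I_Z^{C^*}}\varphi\le\min_{I_Z^{C_i}}\varphi$. Using (5) in the remaining cases, we obtain

$$\mu_{C^*}(d',d)-\mu_{C_i}(d',d)\ \le\ w(C_i)\sum_{\sigma\text{ contested}}\beta_i(\sigma)\ \le\ \delta\,\mathrm{OPT}(K).$$

Later splits can only increase the margin. ∎

Thus every decision that some $K$-cut abstraction eliminates with margin above $\delta\,\mathrm{OPT}(K)$ is eliminated within $O(nK\log m/\delta)$ splits. The competing abstraction may differ from one decision to the next, and the number of splits does not depend on $D$.

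Theorems 1 and 3 use only that $\ell_C$ is a nonnegative function of the intervals that does not increase when they shrink. We may therefore let it indicate that $\prod_VI_V^C$ meets both a given event and its complement. This gives the same guarantees for interval bounds on $\Pr(z,e)$ and on $\Pr(e)$, with the evidence placed anywhere in the network.

## 6 Related work

The dominance policy, its monotonic tightening, and its use with supermodular utilities are due to Liu and Wellman (1998; 2004). Their hypotheses are stated numerically, and we treat the case in which the required signs can be read from the arcs. ISSA was introduced with the most-probable-superstate rule, and better choices were left for future work (Wellman & Liu 1994). Later work developed further heuristics (Liu & Wellman 2002) and dynamic discretization (Kozlov & Koller 1997). We know of no comparison of these methods with the best abstraction of each instance.

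The closest guarantees come from approximation theory. Binev and DeVore (2004) showed that modified greedy refinement is near-best among partitions obtained by bisection. Binev (2018) obtained the factor $N/(N-K+1)$ for $N$ cells against $K$, which has the form of Theorem 1. Binev, Fierro, and Veeser (2019) extended this to conforming meshes. These results require the total error to be a sum of fixed errors attached to the cells. Example 2 violates that assumption, and Corollary 1 takes its place here.

Gaillard, Gerchinovitz, and de Montbrun (2023) bracket one monotone function of one variable, under a known measure, to error $\varepsilon$. Their algorithm uses $O(\log^2(1/\varepsilon))$ times the optimal number of evaluations. Theorem 5 adapts their lower-bound argument to networks. In our setting many functions are composed, and the distribution of each one's inputs changes as the others are refined.

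Several of our tools are borrowed. Running upper and lower processes on common random numbers is standard in monotone coupling (Propp & Wilson 1996). Refinement along an inconclusive execution underlies counterexample-guided abstraction refinement (Clarke *et al.* 2000), and McMahan, Likhachev, and Gordon (2005) direct search by the gap between bounds. The ends in Lemma 2 act like the witness sets of Bruce *et al.* (2005). The charging argument follows the pricing method of Bar-Yehuda and Even (1981), and the reweighting argument follows Brönnimann and Goodrich (1995). Recent interval abstractions in probabilistic verification address soundness and convergence rather than near-optimal size (D'Argenio, Hartmanns, & Petri 2026).

## 7 Summary

To improve on the current bounds, an abstraction must cut a superstate that the two current ABNs visit when they disagree. This observation gives a rule that comes within $1+\delta$ of the best $K$-split abstraction after $O(nK\log m/\delta)$ splits, which is optimal up to a constant for large $m$. With merging, $O(nK/\delta)$ cuts suffice, and the factor $n$ is optimal for polynomial-time algorithms unless P = NP. We have not optimized the constants in Theorem 2, and we do not know whether the factor $n$ is necessary when the network is a chain.
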